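# Bargaining Before Managing: A Converse to Borch's Theorem for Concave Preferences and Unlimited Liability

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Partners in a risky project usually fix the division of profit before all management decisions are known. We ask when every efficient bargaining outcome can be written as a contract on realized profit that remains Pareto optimal however the project is later run. **Methodology/results:** We answer this question for all concave, strictly increasing utility functionals on bounded payoffs, given at least three scenarios. The contracts considered give each player a share that has positive slope almost everywhere and is unbounded above and below. We assume no differentiability, law invariance, or independence axiom. Exactly three types of groups qualify. The players use rescaled copies of one monetary functional, or they maximize Choquet expected utility with one common capacity, or they belong to an exceptional family with periodic risk attitudes. An example shows that the classification fails under limited liability. **Managerial implications:** Within this class of contracts, only the first type can also make all players agree on every management decision. For players with coherent acceptability functionals, no nondecreasing contract, and in particular no such basket of options, is efficient for all projects unless there is a least risk-averse player.

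*Key words:* Stochastic bargaining games; risk sharing; theory of syndicates; Choquet expected utility; monetary utility

---

## 1. Introduction

A group that runs a risky project must manage it and divide its profit. Gutjahr, Kovacevic, and Wozabal (2023) treat both tasks for players with coherent acceptability functionals. They show that the best management decision does not depend on the division, and conclude that management can be decoupled from bargaining. For distortion functionals, they implement the division by options on the project profit.

This separation works in one direction. The optimal options depend on the distribution of profit, so a change of plan can make a signed contract inefficient. In this paper we study the other direction: *for which risk preferences can the contract be made independent of the management decision?*

Three sufficient conditions are known. For expected utility maximizers with a common prior, Borch (1962) showed that efficient shares keep the ratios of marginal utilities constant, a rule in which the distribution of profit does not appear. Chateauneuf et al. (2000) proved that the same rule is efficient under Choquet expected utility (Schmeidler 1989) with a common convex capacity. Barrieu and El Karoui (2005) showed that proportional sharing is efficient for dilations of one convex risk measure.

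The classical characterization results in this area presuppose expected utility. Wilson (1968), Ross (1973), and Pratt and Zeckhauser (1989) study when efficient sharing is linear or makes the members of a syndicate unanimous, and Hara (2007) determines which sharing rules can be efficient. Beyond expected utility, the literature mainly describes the optimal allocations of a given risk within a given model (e.g., Jouini et al. 2008, Ludkovski and Young 2009, Strzalecki and Werner 2011, Ghossoub and Zhu 2024). To our knowledge, the preferences for which Borch's independence property holds have not been identified.

Our contributions are the following.

1. We classify these preferences among all concave, strictly increasing functionals, for contracts that expose every player to marginal risk and unlimited liability (Theorem 1). The known sufficient conditions, together with one periodic family, are also necessary. Translation invariance and comonotone additivity are usually imposed as axioms, and here they are derived from a requirement on contracts.

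2. If one player's utility is differentiable, only expected utility with a common prior and dilated monetary utility remain (Corollary 1). If the signed contract must also remove every conflict about management, only dilated monetary utility remains (Corollary 2).

3. For monetary players we also treat arbitrary nondecreasing contracts, including options. When the level of profit is unknown at signing, none of them has a smaller worst-case efficiency loss than the best proportional contract (Proposition 1).

Section 2 describes the model and two axioms, and Section 3 states the classification. Section 4 shows by example that the periodic family exists and that limited liability admits further solutions. Section 5 concludes. The appendix contains the proofs.

## 2. The Contracting Problem

Section 2.1 introduces contracts that are efficient for all projects and examines them for monetary players. Section 2.2 formulates the requirement that bargaining can be confined to such contracts.

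### 2.1. Motivation & Setting

The players are $i\in N=\{1,\dots,n\}$ with $n\ge2$. Payoffs belong to $\mathcal L^\infty=\mathcal L^\infty(\Omega,\mathcal F,\mathbb P)$ and may be negative.

**Assumption 1.** *There are three disjoint events of positive probability. Each player has a concave utility functional $U_i:\mathcal L^\infty\to\mathbb R$ that is strictly increasing, i.e., $U_i(X)>U_i(Y)$ whenever $X\ge Y$ and $X\ne Y$.*

The measure $\mathbb P$ only fixes the null sets, so beliefs may differ or be ambiguous. Being concave and bounded on balls, $U_i$ is locally Lipschitz. The *certainty equivalent* $c_i(X)$ is the constant with $U_i(c_i(X))=U_i(X)$. It is continuous, strictly increasing, and quasi-concave in $X$.

**Definition 1.** A concave, monotone functional $\mathcal A:\mathcal L^\infty\to\mathbb R$ with $\mathcal A(0)=0$ is *monetary* if $\mathcal A(X+a)=\mathcal A(X)+a$ for all constants $a$. It is *coherent* if it is also positively homogeneous. A coherent functional that is additive on comonotone pairs is a *Choquet functional*.

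Choquet functionals are the Choquet integrals with respect to convex capacities, and they include the distortion functionals.

An *allocation* of a profit $M$ is a vector $L\in(\mathcal L^\infty)^n$ with $\sum_iL_i=M$. A management decision $x$ leads to a profit $M_x$. Since the future possibilities of management are unknown at signing, we let the profit range over all of $\mathcal L^\infty$.

**Definition 2.** A *contract* is a vector $g$ of nondecreasing functions $g_i:\mathbb R\to\mathbb R$ with $\sum_ig_i(m)=m$. It is *universal* if, for every $M\in\mathcal L^\infty$, the allocation $g(M)$ is Pareto optimal among all allocations of $M$.

Each $g_i$ is automatically 1-Lipschitz.

**Example 1.** The two households in the solar case study of Gutjahr et al. (2023) use mixtures of the expectation and the lower-tail Average Value-at-Risk,
$$\mathcal A_c=0.6\,\mathbb E+0.4\,\mathrm{AVaR}_{0.1},\qquad \mathcal A_f=0.7\,\mathbb E+0.3\,\mathrm{AVaR}_{0.05}.$$
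Suppose the project pays 1 or 0 and management determines the probability of success. At probability $0.5$, households $c$ and $f$ value the project at $0.30$ and $0.35$, so an efficient contract gives all the risk to $f$. At probability $0.95$ the values are $0.77$ and $0.665$, and all the risk must go to $c$. No contract does both.

The example is typical. For monetary functionals $\mathcal A_i$, let $\mathcal A^{\max}(M)$ be the supremum of $\sum_i\mathcal A_i(L_i)$ over the allocations of $M$. The worst-case loss of a contract on a set $\mathcal M\subseteq\mathcal L^\infty$ is
$$\operatorname{loss}(g)=\sup_{M\in\mathcal M}\Big[\mathcal A^{\max}(M)-\sum_i\mathcal A_i(g_i(M))\Big].$$

**Proposition 1.** *Let the players use monetary functionals $\mathcal A_i$.*

1. *If $\mathcal M$ is closed under adding constants, then for every contract $g$ some proportional contract $m\mapsto(\theta_im)_{i\in N}$ has loss at most $\operatorname{loss}(g)$.*
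2. *If all $\mathcal A_i$ are coherent, a universal contract exists if and only if some player $i$ satisfies $\mathcal A_i\ge\mathcal A_{i'}$ for all $i'\in N$.*

### 2.2. Two Axioms

Let $\Gamma$ be the set of increasing bijections of $\mathbb R$ that are locally absolutely continuous with almost everywhere positive derivative. Equivalently, $\Gamma$ consists of the increasing homeomorphisms that preserve Lebesgue null sets in both directions. It is a group under composition.

A contract is *proper* if $g_i\in\Gamma$ for all $i$. Every player then receives a positive part of almost every marginal dollar, and no share has a cap or a floor. Some such condition is needed, because a risk-neutral player can fully insure risk-averse partners almost regardless of their preferences.

**Axiom 1 (DEC).** For every $M\in\mathcal L^\infty$ and every allocation $L$ of $M$, there is a proper universal contract $g$ with $U_i(g_i(M))\ge U_i(L_i)$ for all $i$.

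This is the decoupling property. Whatever the players agree on under a provisional plan, and whatever their bargaining powers, they lose nothing by writing a contract that stays efficient when the plan changes. The second axiom asks for this only for riskless agreements.

**Axiom 2 (EXT).** Every riskless split $a\in\mathbb R^n$ extends to a proper universal contract, i.e., $g(\sum_ia_i)=a$ for some such contract $g$.

**Remark 1.** A single universal contract need not restrict individual risk attitudes. By concavity, equal sharing is universal among identical players with any utility functional. The force of the axioms comes from allowing all divisions of wealth.

## 3. Characterizing the Groups That Can Decouple

Section 3.1 contains the main theorem. Section 3.2 specializes it to differentiable preferences and to contracts without conflicts of interest.

### 3.1. The Classification

Call $u:\mathbb R\to\mathbb R$ a *regular utility function* if $u'=e^{-\sigma}$ for some $\sigma\in\Gamma$. Every $C^2$ function with $u''<0$, $u'(-\infty)=\infty$, and $u'(\infty)=0$ is regular. Given regular $u_i$ with $u_i'=e^{-\sigma_i}$, each $t\in\mathbb R^n$ defines a *Borch contract* by
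$$g_i(m)=\sigma_i^{-1}(s+t_i),\quad\text{where $s$ solves }\sum_i\sigma_i^{-1}(s+t_i)=m.\tag{1}$$
These contracts are proper and keep the ratios of marginal utilities constant.

A *finite model* is a partition of $\Omega$ into $S\ge3$ events of positive probability. We identify the payoffs that are constant on its cells with $\mathbb R^S$.

**Definition 3.** We distinguish three types of groups.

- **Type I (monetary).** There are a monetary functional $\mathcal A$ and numbers $\theta_i>0$ such that $c_i(X)=\theta_i\,\mathcal A(X/\theta_i)$ for all $i$ and $X$.

- **Type II (Choquet).** There are a Choquet functional $\mathcal A$ and regular utility functions $u_i$ such that $u_i(c_i(X))=\mathcal A(u_i(X))$ for all $i$ and $X$.

- **Type III (periodic).** There are $q\in(0,1)$, numbers $\theta_i>0$, regular utility functions $u_i<0$ with $u_i(y+\theta_i)=q\,u_i(y)$, and a functional $\Psi$ such that $u_i(c_i(X))=\Psi(u_i(X))$ for all $i$ and $X$. In every finite model, $\Psi$ is linear on each connected component of
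$$\{v\in(-\infty,0)^S:\ v_j\ne q^\nu v_k\text{ for all }j\ne k,\ \nu\in\mathbb Z\}.\tag{2}$$

In type I we can rescale $\mathcal A$ so that $\sum_i\theta_i=1$.

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

1. *DEC holds.*
2. *EXT holds.*
3. *The group is of type I, II, or III.*

*In type I, the contracts $g_i(m)=\theta_im+a_i$ with $\sum_i\theta_i=1$ and $\sum_ia_i=0$ are universal. In types II and III, the Borch contracts are universal. If a group of type II or III is not also of type I, it has no other proper universal contracts.*

Thus a group that can decouple has a common way of aggregating over scenarios, and its members differ only in how they scale money. In type II, a first-order expansion of $u_i$ at zero gives
$$\mathcal A(V)=\lim_{\varepsilon\downarrow0}c_i(\varepsilon V)/\varepsilon.\tag{3}$$
If preferences are law invariant, then so is $\mathcal A$, and type II is rank-dependent utility (Quiggin 1982) with a common probability weighting.

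**Remark 2.** The proof starts from the observation that following one universal contract and returning along another transforms a player's payoffs without changing her state prices. These transformations form a transitive group on the real line. In the main case, the group becomes the group of translations after a change of scale. The state prices must then satisfy the integrability condition of demand theory after every translation. This gives a linear functional equation for the scale, whose positive solutions leave only the three types. Families of simultaneously integrable one-forms also underlie the Veronese webs of Gelfand and Zakharevich (1991). Since our preferences may have kinks, we use the integrability condition as an identity between measures.

### 3.2. Two Special Cases: Differentiable Preferences & Aligned Interests

The first consequence is a direct converse to Borch's theorem.

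**Corollary 1.** *Let Assumption 1 hold, and let at least one $U_i$ be differentiable in every finite model. Then DEC holds if and only if the group is of type I, or there are regular utility functions $u_i$ and a common finitely additive probability $Q$ with $u_i(c_i(X))=\int u_i(X)\,dQ$ for all $i$ and $X$.*

A universal contract may still leave the players in disagreement about the management decision. Call a contract *aligned* if the maps $M\mapsto U_i(g_i(M))$ induce the same ranking of $\mathcal L^\infty$ for all $i$.

**Corollary 2.** *Under Assumption 1, every riskless split extends to a proper, universal, and aligned contract if and only if the group is of type I.*

Under expected utility, the link between efficiency, unanimity, and linear sharing goes back to Wilson (1968) and Ross (1973). Corollary 2 establishes it for general concave preferences and shows that it forces translation invariance.

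## 4. Two Examples: Periodic Risk Attitudes and Limited Liability

### 4.1. A Group of Type III Only

Choose $0<\delta_i<1/(2\pi)$ and put
$$u_i(y)=-\int_y^\infty e^{-z-\delta_i\sin2\pi z}\,dz,\qquad U_i(X)=\mathbb E\,u_i(\min\{X,X'+1\}),$$
where $X'$ is an independent copy of $X$ on the product space. These functionals are concave, strictly increasing, and law invariant. Since $u_i(y+1)=u_i(y)/e$, the group is of type III with $q=1/e$ and $\Psi(V)=\mathbb E\min\{V,V'/e\}$.

On payoffs whose range has length at most one, $U_i$ is an expected utility with nonconstant absolute risk aversion. Hence $c_i$ is not translation invariant, which excludes type I. In type II, formula (3) would give $\mathcal A=\mathbb E$, and $c_i$ would be differentiable in finite models. But $c_i$ has kinks where two payoffs differ by one. So type III cannot be omitted from Theorem 1.

### 4.2. A Further Solution under Limited Liability

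On positive payoffs bounded away from zero, consider
$$U_1(X)=\tfrac12\mathbb E\log X-\log\mathbb E X^{-1/2},\qquad U_2(Y)=-(\mathbb EY^{-1})^2-\mathbb EY^{-2}.$$
Both are strictly increasing and concave. For $U_1$, concavity follows because averages of log-convex functions are log-convex. If $X=bY^2$ with $b>0$, both gradients are positive multiples of
$$Y^{-2}+Y^{-3}/\,\mathbb EY^{-1}.\tag{4}$$
The contract defined by $g_1=bg_2^2$ is therefore efficient for every positive profit, and every positive split lies on such a contract.

By (4), the rate of substitution between two scenarios with different payoffs depends on the payoff in a third. This excludes the analogues of types II and III. The certainty equivalent $c_2$ is smooth and positively homogeneous, so $c_2(a+Y)-a\to\mathbb EY$ as $a\to\infty$. Since $c_2(Y)<\mathbb EY$ for risky $Y$, it is not translation invariant. Unlimited liability is thus essential to the theorem.

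## 5. Conclusions

We have determined which groups with concave, strictly increasing preferences can confine their bargaining to proper contracts that are efficient for every project. Apart from a periodic family, they consist of Choquet expected utility maximizers with a common capacity or of rescaled copies of one monetary agent. Only the latter can in addition eliminate all disagreement about management.

Two questions remain open. One is the classification under limited liability, which by Section 4.2 contains further smooth solutions. The other concerns contracts with caps, floors, or flat pieces, which we have treated only for monetary players.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

We use the familiar device of averaging over translations. Assume $\operatorname{loss}(g)<\infty$. By translation invariance, each contract $g(\cdot+a)-g(a)$ has the same loss as $g$. By concavity and continuity of the $\mathcal A_i$, the loss of
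$$\bar g^R(m)=\frac1R\int_0^R[g(m+a)-g(a)]\,da=\frac1R\int_0^m[g(R+b)-g(b)]\,db$$
is no larger. The vector $\theta^R=(g(R)-g(0))/R$ lies in the unit simplex, and $|\bar g_i^R(m)-\theta_i^Rm|\le m^2/R$. Any limit point $\theta$ as $R\to\infty$ proves the first claim.

For monetary players, a contract is universal exactly when its loss on $\mathcal L^\infty$ is zero. If such a contract exists and the $\mathcal A_i$ are coherent, the first claim gives $\mathcal A^{\max}=\sum_i\theta_i\mathcal A_i$. Since $\mathcal A^{\max}\ge\mathcal A_{i'}$ for all $i'$, every $i$ with $\theta_i>0$ has $\mathcal A_i=\mathcal A^{\max}$. Conversely, if $\mathcal A_i\ge\mathcal A_{i'}$ for all $i'$, superadditivity shows that giving everything to $i$ is universal. □

### A.2. State Prices

Functions on $\mathbb R$ act on vectors coordinatewise, $e_j$ is the $j$th unit vector, and $\mathbf 1=(1,\dots,1)$. For a positive vector $p$, put $|p|=\sum_jp_j$ and $[p]=p/|p|$. In a finite model, define
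$$\Lambda_i(y)=\{[p]:p\in\partial U_i(y)\},\qquad y\in\mathbb R^S,$$
where $\partial$ is the superdifferential on $\mathbb R^S$. Supergradients are locally bounded and satisfy $p_j\ge U_i(y+e_j)-U_i(y)>0$. Hence $\Lambda_i$ has nonempty compact convex values and a closed graph. For $\pi\in\Lambda_i(y)$,
$$U_i(y')\ge U_i(y)\ \Longrightarrow\ \pi\cdot(y'-y)\ge0,\tag{5}$$
and the same holds with both inequalities strict.

A concave function on $\mathbb R^S$ is differentiable almost everywhere, its gradient is continuous where it exists, and its superdifferential is the convex hull of the limits of nearby gradients (Rockafellar 1970, Theorems 25.5 and 25.6). So $\Lambda_i$ is almost everywhere a singleton, and $\Lambda_i(y)$ is the convex hull of the limits of its values along any dense set of differentiability points.

**Lemma 1.** *Let $g$ be a proper contract. If $g$ is universal, then $\Lambda_1(g_1(m))=\dots=\Lambda_n(g_n(m))$ for every finite model and every $m\in\mathbb R^S$. Conversely, if in every finite model these sets have a common point for a dense set of $m$, then $g$ is universal.*

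*Proof.* A Pareto optimal allocation in $\mathbb R^S$ maximizes a weighted sum of utilities, and strict monotonicity makes all weights positive. The optimality conditions give a common point of the sets $\Lambda_i(g_i(m))$. For almost every $m$, each $U_i$ is differentiable at $g_i(m)$, so the sets coincide. Taking limits and convex hulls extends equality to all $m$.

For the converse, closedness of the graphs gives a common point for every $m$. Suppose that $L$ Pareto dominates $g(M)$. After small cash transfers, every player strictly prefers $L$. This persists if we approximate the $L_i$ uniformly by payoffs $L_i'$ in one finite model and replace $M$ by $m=\sum_iL_i'$. A common point $\pi$ then satisfies $\pi\cdot L_i'>\pi\cdot g_i(m)$ for all $i$. Summing gives a contradiction. □

**Lemma 2.** *The following hold.*

1. *$U_i$ is constant along a Lipschitz path $y(t)$ in $\mathbb R^S$ if and only if, for almost every $t$, some $\pi\in\Lambda_i(y(t))$ is orthogonal to $\dot y(t)$. Here "some" may be replaced by "every".*
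2. *Each $y$ is joined to $c_i(y)\mathbf 1$ by such a path, of the form $ty+a(t)\mathbf 1$ with $t\in[0,1]$.*
3. *Let $\varphi\in C^1(\mathbb R)$ with $\varphi'>0$. Suppose that in every finite model, for a dense set of $y$, some $\pi\in\Lambda_{i'}(\varphi(y))$ satisfies $[(\pi_j\varphi'(y_j))_j]\in\Lambda_i(y)$. Then $c_{i'}(\varphi(X))=\varphi(c_i(X))$ for all $X\in\mathcal L^\infty$.*
4. *Let $\theta_i>0$. Suppose that in every finite model, for a dense set of $z$, the sets $\Lambda_i(\theta_iz+a\mathbf 1)$ with $i\in N$ and $a\in\mathbb R$ have a common point. Then the group is of type I.*

*Proof.* For $p\in\partial U_i(y(t))$, the function $t'\mapsto U_i(y(t'))-p\cdot y(t')$ is maximal at $t$. Thus $(U_i\circ y)'(t)=p\cdot\dot y(t)$ wherever both derivatives exist, which proves part 1.

For part 2, define $a(t)$ by $U_i(ty+a(t)\mathbf 1)=U_i(y)$. This function is finite and convex on $\mathbb R$, hence Lipschitz on $[0,1]$.

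In part 3, the hypothesis extends to all $y$ by closedness. By part 1, $U_{i'}$ is constant along the image under $\varphi$ of the path in part 2. This proves the claim in finite models, and uniform approximation proves it in general.

For part 4, apply part 3 with $\varphi(y)=\theta_{i'}y/\theta_i+a$. It shows that $\mathcal A(Z)=c_i(\theta_iZ)/\theta_i$ is independent of $i$ and translation invariant. A quasi-concave, translation invariant functional is concave. □

### A.3. Proof of Theorem 1: Sufficiency

In type I with $\sum_i\theta_i=1$, concavity gives $\sum_ic_i(L_i)\le\mathcal A(M)$ for every allocation. The affine contracts attain this bound, so they are universal.

In types II and III, take a Borch contract and a vector $m\in\mathbb R^S$. Let $s\in\mathbb R^S$ be given coordinatewise by (1), and put $v=u_i(g_i(m))$. In type II, $v$ is ordered like $s$. In type III, we have $\sigma_i(y+\theta_i)=\sigma_i(y)-\log q$, so $v_j-q^\nu v_k$ has the sign of $s_j-s_k+\nu\log q$.

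Hence, for a dense set of $m$, the vectors $v$ of all players lie in the same open cone, on which $\mathcal A$ or $\Psi$ equals $w\cdot v$ for some positive vector $w$. There $c_i$ is differentiable at $g_i(m)$ with gradient proportional to $(w_je^{-s_j})_j$. By (5), every element of $\Lambda_i(g_i(m))$ is proportional to this gradient. Lemma 1 shows that $g$ is universal.

To obtain DEC, let $E=\{a\in\mathbb R^n:\sum_ia_i=0\}$. For $a\in E$, let $g^a$ be the affine or Borch contract with $g^a(0)=a$, where in (1) we take $t_i=\sigma_i(a_i)$. Given an allocation $L$ of $M$, put
$$\Delta_i(a)=c_i(g_i^a(M))-c_i(L_i).$$
The map $\Delta$ is continuous, and $\Delta(a)-a$ is bounded because $|g_i^a(M)-a_i|\le\|M\|_\infty$. By Brouwer's theorem, $a\mapsto a-\operatorname{proj}_E\Delta(a)$ has a fixed point in $E$. There all $\Delta_i(a)$ are equal, and they are nonnegative because $g^a(M)$ is Pareto optimal. This is DEC.

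Applying DEC to a constant allocation gives EXT. It remains to show that EXT implies one of the three types.

### A.4. The Integrability Lemma

For a discrete subgroup $H\subset\mathbb R$, the hyperplanes $\{s:s_k-s_j=h\}$ with $j\neq k$ and $h\in H$ are called *walls*. The connected components of their complement in $\mathbb R^S$ are the *$H$-chambers*. They are open, convex, and invariant under adding multiples of $\mathbf 1$.

We use three published results.

- **(BV1)** The gradient of a concave function on $\mathbb R^S$ is locally of bounded variation, and its derivative is a symmetric matrix of measures (Evans and Gariepy 1992, Section 6.3).

- **(BV2)** Let $v$ be locally of bounded variation, with one-sided traces $v^\pm$ (equal off the jump set) and $v^*=(v^++v^-)/2$. For a Lipschitz $C^1$ map $\Phi$, the derivative of $\Phi\circ v$ equals $\nabla\Phi(v^*)Dv$ off the jump set. On the jump set, it is obtained from $Dv$ by replacing the jump $v^+-v^-$ with $\Phi(v^+)-\Phi(v^-)$. Moreover, $D_jv$ and $|D_jv|$ are the integrals of the corresponding one-dimensional measures over the lines parallel to $e_j$. On almost every such line, $v^*$ is the mean of the one-sided limits of the section (Ambrosio et al. 2000, Theorems 3.96, 3.107, and 3.108).

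- **(D)** Let $f\ge0$ be locally integrable with $f(t)=\alpha f(t+d)+\beta f(t+d')$ almost everywhere, where $\alpha,\beta>0$ and $d,d'\ne0$. Then $f$ is almost everywhere a sum of at most two terms $P(t)e^{\lambda t}$, with $\lambda$ real and $P\ge0$ having periods $d$ and $d'$ (Deny 1960, Lau and Rao 1984).

**Lemma 3.** *Fix a player $i$ and a finite model. Let $\xi\in\Gamma$ be non-affine, and suppose that $\Lambda_i(\xi(s+t\mathbf 1))=\Lambda_i(\xi(s))$ for all $s$ and $t$. Then*
$$H=\{h\in\mathbb R:\ \xi(\cdot+h)-\xi\text{ is constant}\}$$
*is a discrete subgroup. For each $H$-chamber $C$, there are $\kappa\in\mathbb R$ and a positive vector $w$ with $[(w_je^{-\kappa s_j})_j]\in\Lambda_i(\xi(s))$ for all $s\in\bar C$.*

*Proof.* The set $H$ is a closed subgroup, and $H\ne\mathbb R$ because $\xi$ is not affine. So $H$ is discrete. Fix a Borel version $\rho:\mathbb R\to(0,\infty)$ of $\xi'$, and put $f=1/\rho$. Throughout, $y=\xi(s)$, $p=\nabla U_i$, and $\pi=[p]$.

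*Step 1: an identity between measures.* Fix distinct indices $j,k,l$, and define the Radon measure
$$B_j=\pi_l^*D_j\pi_k-\pi_k^*D_j\pi_l,$$
where derivatives are taken in $y$. Define $B_k$ and $B_l$ by cyclic permutation of $(j,k,l)$. Locally, $p$ takes values in a compact subset of $(0,\infty)^S$, so (BV1) and (BV2) apply. Computing separately on and off the jump set gives
$$B_j=\frac{p_l^*D_jp_k-p_k^*D_jp_l}{|p^+|\,|p^-|}=\pi_l^+\pi_l^-\,D_j(\pi_k/\pi_l).\tag{6}$$
On the jump set, all three expressions have the coefficient $\pi_l^-\pi_k^+-\pi_l^+\pi_k^-$. The symmetry of $Dp$ now yields
$$B_j+B_k+B_l=0.\tag{7}$$

*Step 2: a functional equation.* Let $\gamma=\xi(\xi^{-1}(\cdot)+t)\in\Gamma$, so that $\pi\circ\gamma=\pi$ almost everywhere. By (BV2), $B_j=\int B_j^z\,dz$, where $z$ collects the coordinates other than $y_j$, and $B_j^z$ is the same expression formed from the one-dimensional section at $z$.

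For almost every $z$, the sections at $z$ and $\gamma(z)$ differ by the increasing reparametrization $\gamma$. Therefore $B_j^{\gamma(z)}(\gamma(I))=B_j^z(I)$ for bounded Borel sets $I\subset\mathbb R$. Changing variables in $z$ gives, for bounded Borel sets $E\subset\mathbb R^S$,
$$B_j(\gamma(E))=\int_E\prod_{r\ne j}\gamma'(y_r)\,dB_j,\qquad \gamma'(y_r)=\frac{f(s_r)}{f(s_r+t)}.$$

Let $\mu=|B_j|+|B_k|+|B_l|$ and $b_r=\rho(s_r)\,dB_r/d\mu$ for $r\in\{j,k,l\}$. Apply (7) to the sets $\gamma(E)$, pass to densities with respect to $\mu$, and divide by $\prod_{r=1}^S\gamma'(y_r)$. We obtain
$$b_j(y)f(s_j+t)+b_k(y)f(s_k+t)+b_l(y)f(s_l+t)=0\tag{8}$$
for each $t$ and $\mu$-almost every $y$. By Fubini's theorem, for $\mu$-almost every $y$, equation (8) holds for almost every $t$, with coefficients that are not all zero. As $f>0$, both signs occur among the coefficients.

*Step 3: three nonzero coefficients are impossible.* Suppose they occur on a set $E$ with $\mu(E)>0$. After shrinking $E$ and relabeling, every $y\in E$ gives a relation
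$$f(t)=\alpha f(t+d)+\beta f(t+d')\quad\text{a.e.},\qquad d=s_k-s_j,\quad d'=s_l-s_j,\tag{9}$$
with $\alpha,\beta>0$ depending on $y$.

If $Z\subset\mathbb R$ is Lebesgue null, then $\{y:s_k-s_j\in Z\}$ is a cylinder in direction $e_l$ over a null set, and so it is $|B_l|$-null by (BV2). On $E$, the measures $\mu$, $|B_k|$, and $|B_l|$ have the same null sets. We may therefore discard the points with $d=0$ or $d'=0$, and the remaining values of $d$ are not contained in any null set.

We first check that $f$ is locally bounded. By (9), each of these values lies in one of the closed sets
$$D_K=\{d:\rho\le K\rho(\cdot+d)\text{ a.e.}\},\qquad K\in\mathbb N.$$
So some $D_K$ contains a compact set $D$ of Lebesgue measure $|D|>0$. For almost every $t$,
$$\rho(t)\ge\frac1{K|D|}\int_D\rho(t-r)\,dr.$$
The right side is continuous and positive, which gives the bound.

Now choose two relations (9) whose values $d$ and $\tilde d$ have irrational ratio, and apply (D) to both. Subtracting the two representations of $f$ gives
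$$\sum_\lambda\big(P_\lambda(t)-\tilde P_\lambda(t)\big)e^{\lambda t}=0\quad\text{a.e.},$$
a finite sum in which $P_\lambda$ has period $d$ and $\tilde P_\lambda$ has period $\tilde d$.

For the largest $\lambda$, the translates of $P_\lambda-\tilde P_\lambda$ by $r$ tend to zero in $L^1_{\rm loc}$ as $r\to\infty$. Along multiples $r$ of $d$ that tend to zero modulo $\tilde d$, they also tend to $P_\lambda-\tilde P_\lambda$. Thus $P_\lambda=\tilde P_\lambda$ has two incommensurable periods and is constant. Repeating the argument shows that $f$ is a positive combination of exponentials.

Because $\xi$ maps onto $\mathbb R$, the integral of $1/f$ diverges at both $+\infty$ and $-\infty$. This excludes positive and negative exponents. So $f$ is constant, contradicting that $\xi$ is not affine.

*Step 4: $\mu$ is carried by the walls.* For $\mu$-almost every $y$, exactly two coefficients in (8) are nonzero, say $b_j$ and $b_k$. Then $\rho(\cdot+h)=\alpha\rho$ almost everywhere, with $h=s_k-s_j$ and some $\alpha>0$. If $\alpha\ne1$, then $h\neq0$ and the integrals of $\rho$ over consecutive intervals of length $|h|$ form a geometric sequence. This would make $\xi$ bounded on one side. Hence $\alpha=1$ and $h\in H$.

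*Step 5: the prices in a chamber.* Let $C$ be a chamber. By Step 4 and (6), $\pi_k/\pi_l$ is locally independent of $y_j$ on $\xi(C)$, up to null sets, for all distinct $j,k,l$. This is the separability condition of Leontief (1947). Put $Q_{kl}(s)=\log(\pi_k/\pi_l)(\xi(s))$. Since $\xi$ preserves null sets, we have, as distributions on $C$,
$$\partial_jQ_{kl}=0\quad(j\ne k,l),\qquad(\partial_k+\partial_l)Q_{kl}=0.$$
The second identity uses the invariance along $\mathbf 1$.

From $Q_{kl}=Q_{kj}+Q_{jl}$, the distribution $\partial_kQ_{kl}$ does not depend on $l$. From $\partial_kQ_{kl}=\partial_lQ_{lk}$, it does not depend on $k$ either. Call it $-\kappa$. For each $j$ we can choose $k,l\ne j$, which gives $\partial_j\kappa=0$. So $\kappa$ is constant on $C$, and so is each $Q_{kl}+\kappa(s_k-s_l)$. This proves the claim almost everywhere on $C$, and closedness of the graph extends it to $\bar C$. □

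### A.5. The Group of Price-Preserving Transformations

We say that prices have *chamber form* if there are increasing homeomorphisms $\xi_i$ of $\mathbb R$ and a discrete subgroup $H$ with the following property. For every finite model and every $H$-chamber $C$, there are an exponent $\kappa\in\mathbb R$ and a positive vector $w$ such that
$$[(w_je^{-\kappa s_j})_j]\in\Lambda_i(\xi_i(s))\qquad\text{for all }i\in N,\ s\in\bar C.\tag{10}$$

Let $G$ be the group of all $\gamma\in\Gamma$ with $\Lambda_1\circ\gamma=\Lambda_1$ in every finite model. It is *free* if only the identity has a fixed point.

**Lemma 4.** *Assume EXT. Then the group of players is of type I, or prices have chamber form. In the latter case, either $G$ is free and all $\xi_i\in\Gamma$, or all exponents are zero.*

*Proof.* Fix a proper universal contract $g$ and put $T_i=g_i\circ g_1^{-1}\in\Gamma$. By Lemma 1,
$$\Lambda_i\circ T_i=\Lambda_1.\tag{11}$$
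Given $a,a'\in\mathbb R$, take a proper universal contract through a split with first entries $a$ and $T_2(a')$, and let $\tilde T_i$ be its maps. Then $T_2^{-1}\circ\tilde T_2$ lies in $G$ and sends $a$ to $a'$. So $G$ is transitive.

*Case 1: $G$ is free.* By Hölder's theorem (see Ghys 2001), a free group of increasing homeomorphisms in this sense, ordered by the value at 0, is order-isomorphic to a subgroup of $(\mathbb R,+)$. By transitivity, this subgroup has the order type of $\mathbb R$, so it is all of $\mathbb R$. Write $G=\{\gamma_t\}$ and $\xi(t)=\gamma_t(0)$. Then $\xi$ is an increasing homeomorphism with $\gamma_t(\xi(s))=\xi(s+t)$.

Since $\gamma_t\in\Gamma$, translations preserve the null sets of the Stieltjes measure $d\xi$. By Tonelli's theorem, $\int d\xi(E+t)\,dt$ vanishes exactly when $E$ is Lebesgue null. So $d\xi$ has the same null sets as Lebesgue measure, and $\xi\in\Gamma$.

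Put $\xi_i=T_i\circ\xi$. The set $\Lambda_i(\xi_i(s+t\mathbf 1))$ depends on neither $i$ nor $t$. If all $\xi_i$ are affine, Lemma 2.4 gives type I. Otherwise, Lemma 3 applied to a non-affine $\xi_i$ gives chamber form.

*Case 2: $G$ is not free.* We adapt a standard construction for groups acting on the circle (Ghys 2001). Call a compact interval *contractible* if its images under some sequence in $G$ converge to a point of $\mathbb R$. By transitivity, this point can be chosen freely.

Take $\gamma\ne\mathrm{id}$ in $G$ with a fixed point. A component of $\{a:\gamma(a)\ne a\}$ has a finite endpoint, and the iterates of $\gamma$ or $\gamma^{-1}$ contract its compact subintervals to that endpoint. Define
$$\psi(a)=\sup\{a'\ge a:[a,a']\text{ is contractible}\}.$$
This function is nondecreasing and commutes with $G$. By transitivity, $\psi(a)>a$ everywhere, and $\psi$ is either everywhere infinite or everywhere finite.

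*Case 2a: $\psi=\infty$.* Every vector can be moved arbitrarily close to any constant vector. Closedness and (11) show that every $\Lambda_i(y)$ is contained in
$$\mathcal Z=\bigcap_{i'\in N,\ a\in\mathbb R}\Lambda_{i'}(a\mathbf 1).$$
Apply (5) to the indifferent vectors $y$ and $c_i(y)\mathbf 1$. It gives $\pi\cdot y\ge c_i(y)$ for $\pi\in\mathcal Z$, and $\pi\cdot y\le c_i(y)$ for $\pi\in\Lambda_i(y)$. Thus $c_i(y)=\min_{\pi\in\mathcal Z}\pi\cdot y$ for all $i$. By continuity, all players use the same coherent functional on $\mathcal L^\infty$, which is type I.

*Case 2b: $\psi$ is finite.* By transitivity $\psi$ is onto, and hence continuous. The set of points near which $\psi$ is constant is $G$-invariant and is not all of $\mathbb R$, so it is empty. Thus $\psi$ is a homeomorphism without fixed points, and there is an increasing homeomorphism $\xi$ with $\xi(s+1)=\psi(\xi(s))$. In the coordinate $s$, the group $G$ commutes with integer translations and contracts every compact interval of length less than one to any point.

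Let $C$ be a $\mathbb Z$-chamber and $s\in C$. If $b$ is not congruent to any $s_l$ modulo 1, the numbers $s_l-\lfloor s_l-b\rfloor$ lie in $(b,b+1)$. Contracting them to a point $a$ gives
$$\Lambda_1(\xi(s))\subseteq\Lambda_1\big(\xi(\lfloor s-b\mathbf 1\rfloor+a\mathbf 1)\big)\qquad\text{for all }a\in\mathbb R.\tag{12}$$
Fix $j$ and take $b$ slightly below and slightly above $s_j$. The two integer vectors are $\nu=\lfloor s-s_j\mathbf 1\rfloor$ and $\nu-e_j$, and they depend only on $C$ and $j$.

By strict monotonicity, there is $a\in(0,1)$ such that player 1 is indifferent between $\xi(\nu-e_j)$ and $\xi(\nu-a\mathbf 1)$. Let $d^j$ be the first vector minus the second. All its coordinates other than the $j$th are positive. By (5) and (12), $\pi\cdot d^j=0$ for every price vector $\pi$ that occurs on $\xi(C)$.

Given two such vectors $\pi$ and $\pi'$, choose $j$ to minimize $\pi_j/\pi_j'$, with minimum $\lambda$. Then $\pi-\lambda\pi'$ is nonnegative, vanishes in coordinate $j$, and is orthogonal to $d^j$. So it is zero, and $\pi=\pi'$. Prices are thus constant on each chamber, and (10) holds with $H=\mathbb Z$, $\xi_i=T_i\circ\xi$, and $\kappa=0$. □

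### A.6. Joining the Chambers

**Lemma 5.** *If prices have chamber form, then all chambers of all finite models have the same exponent $\kappa\ge0$. Moreover, (10) remains valid after replacing $H$ by the subgroup*
$$H'=\{h\in H:\ \xi_i(\cdot+h)-\xi_i\text{ is constant for every }i\}.$$

*Proof.* A *facet* is a connected component of a wall after all other walls have been removed. Let $F\subseteq\{s_k-s_j=h\}$ be a facet. Let $\pi^\pm(s)$ be the price vectors (10) of its two adjacent chambers, with parameters $\kappa^\pm$ and $w^\pm$.

Fix a player $i$, an index $l\ne j,k$, and a point $s\in F$, and put $y=\xi_i(s)$. On $\xi_i(F)$ we have $y_k=\tau(y_j)$, where $\tau=\xi_i(\xi_i^{-1}(\cdot)+h)$. Let $(\alpha,\beta)$ be any limit point of $[(\delta,\tau(y_j+\delta)-\tau(y_j))]$ as $\delta\downarrow0$. We claim that
$$\frac{\pi^+(s)\cdot d}{\pi_l^+(s)}=\frac{\pi^-(s)\cdot d}{\pi_l^-(s)}\qquad\text{for }d=\alpha e_j+\beta e_k\text{ and for }d=e_r,\ r\ne j,k.\tag{13}$$

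Otherwise, after possibly exchanging the signs, some $d'=d-\lambda e_l$ satisfies $\pi^+(s)\cdot d'<0<\pi^-(s)\cdot d'$. Along a sequence $\varepsilon\downarrow0$, there are points $y'=\xi_i(s')=y+\varepsilon d'+o(\varepsilon)$ with $s'\in F$. For small $\varepsilon$,
$$\pi^+(s)\cdot(y'-y)<0\quad\text{and}\quad\pi^-(s')\cdot(y-y')<0.$$
By (5), this gives both $U_i(y')<U_i(y)$ and $U_i(y)<U_i(y')$. So (13) holds.

Varying $s_l$ alone in (13) gives $\kappa^+=\kappa^-=:\kappa$. Normalize $w_l^\pm=1$. Then (13) says that $w_r^+=w_r^-$ for $r\ne j,k$, and that
$$\alpha(w_j^+-w_j^-)+\beta e^{-\kappa h}(w_k^+-w_k^-)=0.$$

Suppose $w^+\ne w^-$. Then this equation and $\alpha+\beta=1$ determine $(\alpha,\beta)$ independently of $s$. Since $F$ is invariant along $\mathbf 1$, the coordinate $y_j$ ranges over all of $\mathbb R$. So $\tau$ has the same right derivative at every point. This derivative is finite, because monotone functions are differentiable almost everywhere, and therefore $\tau$ is affine. As $\tau$ is the identity or has no fixed point, it is a translation. This holds for every $i$, so $h\in H'$.

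Any two $H$-chambers can be joined by a segment that crosses walls only in facets. So $\kappa$ is the same throughout a finite model. If the two chambers lie in one $H'$-chamber, the segment crosses no wall with $h\in H'$, and their vectors $w$ are proportional. Hence $H$ may be replaced by $H'$.

Next, let a model with $S'$ cells refine a model with $S$ cells, and let $\iota:\mathbb R^S\to\mathbb R^{S'}$ be the inclusion. Summing a supergradient at $\iota(y)$ over the coarse cells gives a supergradient at $y$. By local finiteness, $\iota$ maps some open subset of a coarse chamber into the closure of a single fine chamber. On this subset, (10) holds with each of the two exponents, for suitable weights. Since $\Lambda_1$ is a singleton on a dense set, the exponents agree. Any two finite models have a common refinement, so there is only one exponent.

Finally, suppose $\kappa<0$. A function $u$ with $u'=e^{-\kappa\xi_1^{-1}}$ is then strictly convex. Choose $y\ne y'$ in some $\xi_1(C)$ with $w\cdot u(y)=w\cdot u(y')$. Strict convexity gives $\sum_jw_ju'(y_j)(y_j'-y_j)<0$, so $U_1(y')<U_1(y)$ by (5) and (10). Exchanging $y$ and $y'$ gives a contradiction. □

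### A.7. Proof of Theorem 1: Necessity

Assume EXT. By Lemmas 4 and 5, we may assume chamber form with one exponent $\kappa\ge0$ and with $H=H'$. Let $u_i$ be a primitive of $e^{-\kappa\xi_i^{-1}}$. If $\kappa>0$, then $\xi_i\in\Gamma$ by Lemma 4, so $u_i$ is regular. Condition (10) now reads
$$[(w_ju_i'(y_j))_j]\in\Lambda_i(y)\qquad\text{for }y\in\xi_i(\bar C).\tag{14}$$

*Case $H=\{0\}$.* The closed chambers are the cones of vectors with a given weak ordering of coordinates, and $\xi_i(\bar C)=\bar C$. Normalize $|w|=1$. For $y\in\bar C$, the path in Lemma 2.2 stays in $\bar C$. By Lemma 2.1 and (14), $w\cdot u_i$ is constant along it. Therefore
$$u_i(c_i(y))=w\cdot u_i(y)\qquad\text{for }y\in\bar C.\tag{15}$$

It follows that the limit (3) exists for simple payoffs and equals $w\cdot V$ on $\bar C$. This defines one functional $\mathcal A$ for all players and all finite models. It is translation invariant, positively homogeneous, and comonotone additive. As a limit in (3), it is monotone and quasi-concave, and hence concave.

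Being 1-Lipschitz, $\mathcal A$ extends to a Choquet functional on $\mathcal L^\infty$. Equation (15) extends by continuity to $u_i(c_i(X))=\mathcal A(u_i(X))$. The group is of type I if $\kappa=0$ and of type II if $\kappa>0$.

*Case $H=\eta\mathbb Z$ with $\eta>0$.* Here $\xi_i(s+\eta)=\xi_i(s)+\theta_i$ for some $\theta_i>0$. For $y=\xi_i(s)$ and $\nu\in\mathbb Z$,
$$\operatorname{sign}(s_j-s_k-\nu\eta)=\operatorname{sign}(y_j-y_k-\nu\theta_i).\tag{16}$$

If $\kappa=0$, take any $z$ with no integer difference between its coordinates. By (16), the vectors $\xi_i^{-1}(\theta_iz+a\mathbf 1)$ lie in the same chamber for all $i$ and $a$. Lemma 2.4 gives type I.

If $\kappa>0$, choose $u_i(y)=-\int_y^\infty e^{-\kappa\xi_i^{-1}(z)}\,dz$ and $q=e^{-\kappa\eta}$. Then $u_i(y+\theta_i)=q\,u_i(y)$, and $u_i$ maps $\mathbb R$ onto $(-\infty,0)$. For $v=u_i(y)$, the sign in (16) is also that of $v_j-q^\nu v_k$. So $u_i\circ\xi_i$ maps each chamber $C$ onto a component $K$ of (2) that does not depend on $i$. This component is a convex cone.

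For $\lambda>0$, the map $\varphi=u_{i'}^{-1}\circ(\lambda u_i)$ therefore sends $\xi_i(C)$ onto $\xi_{i'}(C)$, and it satisfies $u_{i'}'(\varphi)\varphi'=\lambda u_i'$. By (14) and Lemma 2.3, the functional
$$\Psi=u_i\circ c_i\circ u_i^{-1}$$
is independent of $i$ and positively homogeneous.

If $v,v'\in K$ satisfy $w\cdot v=w\cdot v'$, apply Lemma 2.1 to the image of the segment $[v,v']$ under $u_i^{-1}$. It gives $\Psi(v)=\Psi(v')$. By homogeneity, $\Psi$ is a multiple of $w\cdot v$ on $K$. The group is of type III.

*Uniqueness of the contracts.* If the group satisfies EXT and is not of type I, the argument above has $\kappa>0$, so $G$ is free by Lemma 4. Two proper universal contracts through the same split give elements $T_i^{-1}\circ\tilde T_i\in G$ with a fixed point. Hence $T_i=\tilde T_i$ for all $i$, and the contracts coincide because $g_1^{-1}=\sum_iT_i$. A Borch contract passes through every split, so there are no others. □

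### A.8. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Sufficiency follows from Theorem 1. Conversely, assume DEC. If the group is not of type I, prices have chamber form. The differentiable player has single-valued prices, so the weights on the two sides of every facet are proportional. Thus (10) holds with $H=\{0\}$ and with one vector $w$ for each finite model. The functional $\mathcal A$ constructed from (15) is then linear, so it is the integral with respect to a finitely additive probability. □

*Proof of Corollary 2.* In type I, the affine contracts give $c_i(g_i(M))=\theta_i\mathcal A(M)+a_i$, so they are aligned.

Conversely, let $g$ be proper, universal, and aligned. At almost every $m\in\mathbb R^S$, each $U_i\circ g_i$ is differentiable, with gradient a positive multiple of $(\pi_jg_i'(m_j))_j$. By Lemma 1, $\pi$ is the same for all $i$. These functions induce the same ranking, so their gradients are proportional. Hence $g_i'/g_1'$ takes the same value at $m_1$ and $m_2$ for almost every pair, and it is constant almost everywhere. Since $\sum_ig_i'=1$, the contract is affine.

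Now carry out the construction at the start of Lemma 4 with aligned contracts. The maps $T_i$ are affine, and any point can be sent to any other by an affine element of $G$. If one of these elements is not a translation, every compact interval is contractible, and Case 2a gives type I. Otherwise $G$ contains all translations, and (11) together with Lemma 2.4 gives type I. □
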